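\documentclass[a4paper,10pt,fleqn]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\Ead}{E^{\rm ad}}
\newcommand{\Fad}{F^{\rm ad}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cL}{{\cal L}}

\newenvironment{proof}{\noindent {\it Proof.}} {\hspace*{\fill}$\Box$\par\medskip}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{Strong Stationarity for Parameter Identification in Variational Inequalities of Second Kind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper takes up Gwinner's output least squares approach \cite{Gwi20} to the identification of an ellipticity parameter and a friction parameter in variational inequalities of the second kind. There, first order optimality conditions are proved for a regularized problem. Here we prove optimality conditions for the original non-smooth problem. They hold at every local minimizer, for arbitrary convex parameter constraints, and for the Euclidean modulus of an arbitrary bounded linear operator, so that Tresca friction and Bingham flow are included. Nothing is assumed about the stick set, and the solution map need not be directionally differentiable. For constant bounds on the friction parameter and a Sobolev penalty of integer order we obtain a strong stationarity system. Only a positive lower bound attained on the biactive set can obstruct it, and an example shows that this exception is necessary. Finally, when the friction parameter is positive on the stick set, we characterize primal first order stationarity exactly by adjoint states.
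\end{abstract}

\begin{quote}
2020 Mathematics Subject Classification: 49J40, 49K21, 49N45, 90C33\\
Keywords and phrases: Parameter identification, friction parameter, Bingham flow, difference quotients, adjoint analysis, strong stationarity
\end{quote}

\section{Introduction}\label{sec:1}

This paper builds on Gwinner's work \cite{Gwi18,Gwi20} on inverse problems for variational inequalities (VIs) of the second kind. The model {\it direct} problem, posed on a bounded Lipschitz domain $\Omega$, asks for $u\in H^1(\Omega)$ with
\begin{equation}\label{model}
\int_\Omega e\,[\nabla u\cdot\nabla(v-u)+u(v-u)]\,dx+\int_{\partial\Omega}f\,(|v|-|u|)\,ds\ge\int_\Omega g\,(v-u)\,dx
\end{equation}
for all $v\in H^1(\Omega)$. In the {\it inverse} problem, the ellipticity parameter $e$ and the friction parameter $f$ are to be recovered from a measurement of $u$. This is done by minimizing a stabilized least squares functional over convex sets of parameters. We call this problem $(OP)$.

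Since $u$ does not depend differentiably on $(e,f)$, in \cite{Gwi20} the modulus is smoothed. The solutions of the resulting problems $(OP)_\varepsilon$ accumulate at solutions of $(OP)$ \cite[Theorem 4.2]{Gwi20}. The main result \cite[Theorem 4.4]{Gwi20} is a first order optimality system for $(OP)_\varepsilon$ with $\varepsilon>0$. No optimality condition is given for $(OP)$.

Our objective is an optimality system for $(OP)$ itself, of the type known as strong stationarity since Mignot and Puel \cite{Mig76,MigPue84}. Such a system adds two things to the gradient inequalities for $e$ and $f$: an adjoint {\it inequality} on a critical cone, and a {\it sign condition} for the adjoint state on the stick set. We prove the following.
\begin{itemize}
\item Without any constraint qualification, every local minimizer has an adjoint state that satisfies the adjoint inequality, including the curvature term of the Euclidean modulus. The sign condition holds wherever the constraints on $f$ are inactive (Theorem \ref{main}).
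\item For constant bounds $f_{\min}\le f\le f_{\max}$ and an $H^k$ penalty, the sign condition also holds where the upper bound is active. In particular, for $f_{\min}=0$ every local minimizer is strongly stationary (Theorem \ref{strong}). For $f_{\min}>0$ this can fail (Example \ref{ex1}).
\item If $f>0$ on the stick set, the absence of first order descent directions is {\it equivalent} to a condition on the adjoint states. If moreover the constraints on $f$ are inactive on a neighbourhood of the stick set, in the sense of (\ref{CQ}), the adjoint state is unique (Theorem \ref{exact}).
\end{itemize}

Let us compare with the closest earlier work. For controls in the right-hand side, De los Reyes \cite{DlR11} passed to the limit in a regularization and obtained conditions of the weaker C-stationarity type. De los Reyes and Meyer \cite{DlRMey16} proved strong stationarity for the scalar $L^1$ norm under regularity assumptions on the multiplier and on the active set. General theories, again for controls in the right-hand side, are due to Christof \cite{Chr18} and to Christof, Meyer, Schweizer and Turek \cite{CMST22}. These proofs of strong stationarity rely on the directional differentiability of the solution map and on a sufficiently rich set of admissible controls. In finite dimensions, strong stationarity is known for total variation terms \cite{DlR25}, and under rank conditions also when their weight is the unknown \cite{DlR23}. For coefficient problems in the obstacle problem we refer to \cite{Hin01,SimWol24}, and for the recovery of the friction threshold in a regularized model to \cite{BKOR26}.

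In the present paper the unknowns are constrained coefficients, the setting is infinite dimensional, and no derivative of the solution map is used. Indeed, Example \ref{ex2} shows that a directional derivative can fail to exist even at the unique solution of $(OP)$. We work instead with inequalities satisfied by all weak limits of difference quotients.

The plan is as follows. Section 2 recalls the framework. Section 3 studies the difference quotients, and Section 4 derives the optimality conditions and discusses their sharpness. We close with some open questions.

\section{The variational inequalities and the abstract framework}\label{sec:2}

Let $V$ be a real Hilbert space, $l\in V^*$, $(D,ds)$ a finite measure space, and $\gamma:V\to L^2(D;\R^m)$ linear and continuous. Let $E$ be a Banach space, and let $\hat E$ and $\hat F$ be Hilbert spaces continuously imbedded in $E$ and $L^\infty(D)$, respectively. The admissible sets $\Ead\subset\hat E$ and $\Fad\subset\hat F\cap L^\infty_+(D)$ are convex. The trilinear form $t$ on $E\times V\times V$ is symmetric in its last two arguments, and with constants $\overline t,\underline t>0$,
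\begin{align*}
|t(e;u,v)|&\le\overline t\,\|e\|_E\|u\|_V\|v\|_V&&\forall e\in E,\ u,v\in V,\\
t(e;v,v)&\ge\underline t\,\|v\|_V^2&&\forall e\in\Ead,\ v\in V.
\end{align*}
For $(e,f)\in\Ead\times\Fad$ there is a unique $u=\cS(e,f)\in V$ such that
\begin{equation}\label{VI}
t(e;u,v-u)+\int_Df\,(|\gamma v|-|\gamma u|)\ge l(v-u)\quad\forall v\in V.
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and we omit $ds$ in integrals over $D$.

For $m=1$ this is the framework of \cite{Gwi20}, and (\ref{model}) arises when $\gamma$ is the trace map. Tresca friction in linear elasticity corresponds to the tangential trace of a vector field. Bingham flow in a pipe corresponds to $V=H_0^1(\Omega)$ and $\gamma=\nabla$, and slow Bingham flow in general to the symmetric gradient on solenoidal fields. Accordingly, we assume neither compactness of $\gamma$ nor an order structure on $V$.

By the chain rule for convex subdifferentials \cite[Chapter I]{EkeTem}, $u$ solves (\ref{VI}) if and only if there is a {\it multiplier} $q\in L^\infty(D;\R^m)$ with
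\begin{equation}\label{mult}
\begin{aligned}
&t(e;u,v)+\int_Df\,q\cdot\gamma v=l(v)\quad\forall v\in V,\\
&|q|\le1,\quad q\cdot\gamma u=|\gamma u|\quad\mbox{a.e. on }D.
\end{aligned}
\end{equation}
The multiplier need not be unique. All results below hold for every choice of $q$.

\section{The linearization procedure}\label{sec:3}

From now on we fix $(e,f)\in\Ead\times\Fad$, the state $u=\cS(e,f)$, and a multiplier $q$. Relations between subsets of $D$ are understood up to null sets.

\subsection{The critical cones}

Put $y=\gamma u$ and introduce the slip set and the stick sets
\[
\Sigma=\{y\ne0\},\qquad Z=\{y=0\},\qquad Z_+=Z\cap\{f>0\}.
\]
The {\it biactive set} is $Z_+\cap\{|q|=1\}$. For $x\in D$ let
\[
C(x)=\{\xi\in\R^m: q(x)\cdot\xi=|\xi|\}.
\]
Thus $C(x)=\R_+q(x)$ if $|q(x)|=1$, and $C(x)=\{0\}$ otherwise. On $\Sigma$ we have $q=y/|y|$, and we set $P=I-q\otimes q$ and $\Lambda=fP/|y|$. The matrix $\Lambda$ is the Hessian of $f|\cdot|$ at $y$. It vanishes if $m=1$. Define
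\begin{align*}
Q(v,w)&=\int_\Sigma\Lambda\gamma v\cdot\gamma w,\qquad b(v,w)=t(e;v,w)+Q(v,w),\\
W&=\{v\in V:\ \gamma v\in\mbox{span}\,C\mbox{ a.e. on }Z_+,\ Q(v,v)<\infty\}.
\end{align*}
By Fatou's lemma, $(W,b)$ is a Hilbert space continuously imbedded in $V$. Weighted spaces of this kind occur in the sensitivity analysis of \cite{Chr18}. We need the convex cones $K_0\subset K\subset W$ and the subspace $N=K_0\cap(-K_0)$ given by
\begin{align*}
K&=\{v\in W:\ \gamma v\in C\mbox{ a.e. on }Z_+\},\\
K_0&=\Big\{v\in V:\ \gamma v\in C\mbox{ a.e. on }Z,\ \int_\Sigma\frac{f\,\mbox{dist}(\gamma v,C)^2}{|y|}<\infty\Big\},\\
N&=\Big\{v\in V:\ \gamma v=0\mbox{ a.e. on }Z,\ \int_\Sigma\frac{f\,|\gamma v|^2}{|y|}<\infty\Big\}.
\end{align*}
Note that $\mbox{dist}(\xi,C)^2=|P\xi|^2+\min(q\cdot\xi,0)^2$ on $\Sigma$.

\subsection{Limits of difference quotients}

Let $\cD=\R_+(\Ead-e)\times\R_+(\Fad-f)$ be the convex cone of feasible directions. We also perturb the load. So let $\delta=(\delta e,\delta f,\delta l)\in\cD\times V^*$, where $\delta\in\cD$ will mean that $\delta l=0$. For small $\tau>0$ let $u_\tau$ solve (\ref{VI}) with the data
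\[
e_\tau=e+\tau\,\delta e,\qquad f_\tau=f+\tau\,\delta f,\qquad l+\tau\,\delta l.
\]
Put $d_\tau=(u_\tau-u)/\tau$, and denote by $\cS'(\delta)$ the set of all weak limits in $V$ of sequences $d_{\tau_i}$ with $\tau_i\downarrow0$. Finally define $r_\delta\in V^*$ by
\[
r_\delta(v)=\delta l(v)-t(\delta e;u,v)-\int_D\delta f\,q\cdot\gamma v.
\]

\begin{proposition}\label{limits}
The quotients $d_\tau$ are bounded in $V$, so $\cS'(\delta)\neq\emptyset$. Every $d\in\cS'(\delta)$ satisfies
\begin{equation}\label{lin}
d\in K,\qquad b(d,d)\le r_\delta(d),\qquad b(d,v)\ge r_\delta(v)\quad\forall v\in K_0.
\end{equation}
In particular $b(d,v)=r_\delta(v)$ for all $v\in N$.
\end{proposition}

\begin{proof}
Limits in $\tau$ are taken along a sequence with $d_\tau\rightharpoonup d$, and $c$ denotes constants independent of $\tau$.

{\it Step 1: A priori estimates}

Let $q_\tau$ be a multiplier for $u_\tau$, and put
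\[
z_\tau=\gamma d_\tau,\qquad y_\tau=y+\tau z_\tau,\qquad\eta_\tau=f_\tau(q_\tau-q)/\tau.
\]
Subtracting the equations (\ref{mult}) for $u_\tau$ and $u$ gives
\begin{equation}\label{diff}
t(e_\tau;d_\tau,v)+\int_D\eta_\tau\cdot\gamma v=r_\delta(v)\quad\forall v\in V.
\end{equation}
Let $\phi(\xi)=|\xi|-q\cdot\xi\ge0$. Since $|q_\tau-q|^2\le2(1-q_\tau\cdot q)$, we have pointwise
\[
\tau\,(q_\tau-q)\cdot z_\tau=\phi(y_\tau)+(|y|-q_\tau\cdot y)\ge\phi(y_\tau)+\tfrac12|y|\,|q_\tau-q|^2.
\]
In particular $\eta_\tau\cdot z_\tau\ge0$. Hence $v=d_\tau$ in (\ref{diff}) yields $\underline t\,\|d_\tau\|_V\le\|r_\delta\|_{V^*}$ and $\int_D\eta_\tau\cdot z_\tau\le c$. The elements of $\Fad$ are nonnegative, so $\delta f\ge-cf$, and $f_\tau\ge f/2$ for small $\tau$. Therefore
\begin{equation}\label{apriori}
\int_Df\,\phi(y_\tau)+\int_Df\,|y|\,|q_\tau-q|^2\le c\,\tau^2.
\end{equation}
On $Z$ we have $y_\tau=\tau z_\tau$, whence $\int_Zf\phi(z_\tau)\le c\tau$. By weak lower semicontinuity, $\int_Zf\phi(\gamma d)=0$. That is, $\gamma d\in C$ a.e. on $Z_+$.

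{\it Step 2: Linearization on the slip set}

Fix $\sigma>0$, and let
\[
\Sigma_\sigma=\{|y|\ge\sigma\},\qquad G_\tau=\Sigma_\sigma\cap\{|z_\tau|\le\tau^{-1/2}\}.
\]
By Chebyshev's inequality, $\Sigma_\sigma\setminus G_\tau$ has measure at most $c\tau$. If $\tau^{1/2}\le\sigma/2$, then on $G_\tau$ we have $|y_\tau-y|\le\sigma/2$ and $q_\tau=y_\tau/|y_\tau|$. Taylor's formula for $\xi\mapsto\xi/|\xi|$ then gives $|\eta_\tau-\Lambda z_\tau|\le c_\sigma\tau^{1/2}|z_\tau|$ on $G_\tau$. Consequently
\begin{equation}\label{good}
\|\eta_\tau-\Lambda z_\tau\|_{L^2(G_\tau)}\to0,\qquad1_{G_\tau}z_\tau\rightharpoonup1_{\Sigma_\sigma}\gamma d\quad\mbox{in }L^2(D;\R^m).
\end{equation}
On $\Sigma_\sigma$ the matrix $\Lambda$ is bounded and positive semidefinite. Using $\eta_\tau\cdot z_\tau\ge0$ outside $G_\tau$, we obtain
\[
\liminf_{\tau\to0}\int_D\eta_\tau\cdot z_\tau\ge\int_{\Sigma_\sigma}\Lambda\gamma d\cdot\gamma d.
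\]
For $\sigma\downarrow0$ the right-hand side increases to $Q(d,d)$, which is thus finite. So $d\in K$. Since $t(e_\tau;d_\tau,d_\tau)=t(e;d_\tau,d_\tau)+O(\tau)$, equation (\ref{diff}) with $v=d_\tau$ now gives $b(d,d)\le r_\delta(d)$.

{\it Step 3: Test functions in $K_0$}

Let $v\in K_0$. Write $\gamma v=\xi+w$, where $\xi(x)$ is the projection of $\gamma v(x)$ onto $C(x)$. Then $|w|\le|\gamma v|$, $w=0$ on $Z$, $Pw=P\gamma v$ on $\Sigma$, and $f|w|^2/|y|$ is integrable on $\Sigma$. From $q_\tau\cdot\xi\le|\xi|=q\cdot\xi$ we get $\eta_\tau\cdot\xi\le0$. Hence
\[
\int_D\eta_\tau\cdot\gamma v\le\int_{G_\tau}\eta_\tau\cdot w+\int_{\Sigma\setminus G_\tau}\eta_\tau\cdot w.
\]
By (\ref{good}), the first integral on the right tends to $\int_{\Sigma_\sigma}\Lambda\gamma d\cdot\gamma v$. In the second we insert $\eta_\tau=f(q_\tau-q)/\tau+\delta f\,(q_\tau-q)$. By (\ref{apriori}) and the Cauchy--Schwarz inequality, it is at most
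\[
c\,\Big(\int_{\Sigma\setminus G_\tau}\frac{f|w|^2}{|y|}\Big)^{1/2}+2\|\delta f\|_{L^\infty(D)}\int_{\Sigma\setminus G_\tau}|w|,
\]
with $c$ independent of $\sigma$. This bound tends to zero if first $\tau\to0$ and then $\sigma\to0$. Thus $\limsup\int_D\eta_\tau\cdot\gamma v\le Q(d,v)$, and (\ref{diff}) gives $r_\delta(v)\le b(d,v)$.
\end{proof}

\subsection{A comparison estimate}

The relations (\ref{lin}) need not determine $d$. Still, limits along the same sequence can be compared.

\begin{proposition}\label{compare}
Suppose $Z_+=Z$. Let $d\in\cS'(\delta)$ and $d'\in\cS'(\delta')$ be limits along the same sequence $\tau_i\downarrow0$. Then
\[
b(d-d',d-d')\le(r_\delta-r_{\delta'})(d-d').
\]
\end{proposition}

\begin{proof}
We keep the above notation and mark the quantities belonging to $\delta'$ by a prime. The vector $q_\tau-q$ is a subgradient of the convex function $\phi$ at $y_\tau$. Hence $\tau^2\eta_\tau\cdot(z_\tau-z_\tau')\ge f_\tau(\phi(y_\tau)-\phi(y'_\tau))$. Adding the inequality with the roles exchanged, we find
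\begin{equation}\label{mono}
(\eta_\tau-\eta_\tau')\cdot(z_\tau-z'_\tau)\ge(\delta f-\delta f')\,\frac{\phi(y_\tau)-\phi(y_\tau')}{\tau}.
\end{equation}
Since $0\le\phi(y_\tau)/\tau\le2|z_\tau|$, the functions $\phi(y_\tau)/\tau$ are bounded in $L^2(D)$. They tend to zero in measure on $\{f>0\}$ by (\ref{apriori}). They do so on $\Sigma$ as well, because $|y_\tau|\le(|y_\tau|^2+|y|^2)/(2|y|)$ implies $\phi(y_\tau)\le\tau^2|z_\tau|^2/(2|y|)$. By assumption these two sets cover $D$. So the right-hand side of (\ref{mono}) tends to zero in $L^1(D)$.

We use (\ref{mono}) outside $G_\tau\cap G'_\tau$. On $G_\tau\cap G_\tau'$ we use (\ref{good}), which remains valid for this smaller set. As in Step 2,
\[
\liminf_{\tau\to0}\int_D(\eta_\tau-\eta_\tau')\cdot(z_\tau-z'_\tau)\ge Q(d-d',d-d').
\]
The claim follows by testing the difference of the two equations (\ref{diff}) with $d_\tau-d'_\tau$.
\end{proof}

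\section{The optimality conditions}\label{sec:4}

For an observation $\grave v\in V$ and weights $\alpha,\beta>0$, the problem of \cite{Gwi18,Gwi20} is
\begin{align*}
(OP)\quad&\mbox{minimize }\ I(\tilde e,\tilde f)=\frac12\|\cS(\tilde e,\tilde f)-\grave v\|_V^2+\frac\alpha2\|\tilde e\|_{\hat E}^2+\frac\beta2\|\tilde f\|_{\hat F}^2\\
&\mbox{over }\ (\tilde e,\tilde f)\in\Ead\times\Fad.
\end{align*}
Closedness of the admissible sets and compactness of the imbeddings serve there to prove existence and convergence. We do not need them. Put
\[
j(v)=\langle u-\grave v,v\rangle_V,\qquad R(\delta)=\alpha\langle e,\delta e\rangle_{\hat E}+\beta\langle f,\delta f\rangle_{\hat F}.
\]
We call $(e,f)$ {\it B-stationary} if $\liminf_{\tau\downarrow0}[I(e_\tau,f_\tau)-I(e,f)]/\tau\ge0$ for all $\delta\in\cD$. Every local minimizer of $(OP)$ in $\hat E\times\hat F$ is B-stationary. Since $d_\tau$ is bounded, the quotient equals $j(d_\tau)+R(\delta)+O(\tau)$. So B-stationarity means that
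\begin{equation}\label{B}
j(d)+R(\delta)\ge0\quad\forall\delta\in\cD,\ d\in\cS'(\delta).
\end{equation}

The set $\cP$ of {\it adjoint states} consists of all $p\in W$ such that
\begin{align}
b(p,v)+j(v)&=0\quad\forall v\in N,\label{P1}\\
\alpha\langle\tilde e-e,e\rangle_{\hat E}+t(\tilde e-e;u,p)&\ge0\quad\forall\tilde e\in\Ead,\label{P2}\\
\beta\langle\tilde f-f,f\rangle_{\hat F}+\int_D(\tilde f-f)\,q\cdot\gamma p&\ge0\quad\forall\tilde f\in\Fad,\label{P3}\\
b(p,p)+j(p)&\le0.\label{P4}
\end{align}
The relations (\ref{P1})--(\ref{P3}) are the counterparts of the three relations of \cite[Theorem 4.4]{Gwi20}, with $q$ in place of the derivative of the smoothed modulus. Together, (\ref{P2}) and (\ref{P3}) say that
\begin{equation}\label{grad}
R(\delta)-r_\delta(p)\ge0\quad\forall\delta\in\cD.
\end{equation}
We call $(e,f)$ {\it strongly stationary} if some $p\in\cP$ satisfies
\begin{equation}\label{SS}
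b(p,v)+j(v)\ge0\quad\forall v\in K_0,\qquad-p\in K.
\end{equation}
The second condition says that $\gamma p$ is a nonpositive multiple of $q$ on the biactive set and vanishes on the rest of $Z_+$.

Adjoint states will be produced by the following separation argument.

\begin{lemma}\label{sep}
Let $(e,f)$ be B-stationary, and let $\cC\subset W\times W^*$ be a convex cone containing $0$. Suppose that for all $(v,r)\in\cC$ and $\delta\in\cD$ there is $d\in\cS'(\delta)$ with
\begin{equation}\label{firm}
b(d-v,d-v)\le(r_\delta-r)(d-v).
\end{equation}
Then there is $p\in W$ that satisfies (\ref{P2})--(\ref{P4}) and $j(v)+r(p)\ge0$ for all $(v,r)\in\cC$.
\end{lemma}

\begin{proof}
Let $w\in W$ represent $j$ with respect to $b$. The set ${\cal B}$ of solutions of (\ref{P4}) is the closed ball of $W$ with centre $-w/2$ and radius $\|w\|_W/2$. Given $(v,r)$, $\delta$ and $d$ as above, let $\zeta\in W$ represent $r_\delta-r$. Then (\ref{firm}) reads $\|d-v-\zeta/2\|_W\le\|\zeta\|_W/2$. Hence
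\[
j(d-v)\le\tfrac12\,b(w,\zeta)+\tfrac12\|w\|_W\|\zeta\|_W=\max_{p\in{\cal B}}\,(r-r_\delta)(p).
\]
With (\ref{B}) this gives
\[
\max_{p\in{\cal B}}\,[\,j(v)+r(p)+R(\delta)-r_\delta(p)\,]\ge0\quad\forall(v,r,\delta)\in\cC\times\cD.
\]
The bracket is linear in $(v,r,\delta)$, which ranges over a convex set. It is affine and weakly continuous in $p$, which ranges over a weakly compact convex set. Under these conditions the Kneser--Fan minimax theorem \cite{Fan53} allows us to exchange the infimum over $\cC\times\cD$ and the maximum over ${\cal B}$. So one $p\in{\cal B}$ makes the bracket nonnegative on all of $\cC\times\cD$. It remains to take $\delta=0$ and $(v,r)=0$ in turn.
\end{proof}

Let $\cL=\{h:\pm h\in\R_+(\Fad-f)\}$ be the space of two-sided friction directions. We call a measurable set $O\subset D$ {\it free} if the closure of $\cL$ in $L^2(D)$ contains $L^2(O)$. This expresses that the constraints on $f$ are inactive on $O$. We can now state the optimality conditions in the general framework.

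\begin{theorem}\label{main}
Let $(e,f)$ be a local minimizer of $(OP)$, or merely B-stationary.
\begin{enumerate}
\item For every measurable $X\subset Z_+$ there is $p\in\cP$ such that
\begin{align}
&b(p,v)+j(v)\ge0\quad\forall v\in K_0\mbox{ with }\gamma v=0\mbox{ a.e. on }X,\label{X1}\\
&-\gamma p\in C\quad\mbox{a.e. on }X.\label{X2}
\end{align}
\item Every $p\in\cP$ satisfies $\underline t\,\|p\|_V\le\|u-\grave v\|_V$, and $-\gamma p\in C$ a.e. on $Z_+\cap O$ for every free set $O$.
\end{enumerate}
In particular, the choice $X=\emptyset$ gives one adjoint state that satisfies the adjoint inequality on all of $K_0$ and the sign condition on every free set. If the biactive set is free, then $(e,f)$ is strongly stationary.
\end{theorem}

\begin{proof}
1. Let $\cC$ be the convex cone of all pairs $(v,r)$ with $v$ as in (\ref{X1}) and
\[
r(w)=b(v,w)-\int_X\mu\,q\cdot\gamma w,\qquad0\le\mu\in L^2(X).
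\]
Let $\delta\in\cD$ and $d\in\cS'(\delta)$. By Proposition \ref{limits} we have $r_\delta(d-v)\ge b(d,d-v)$ and $q\cdot\gamma d\ge0$ on $X$. Therefore
\[
(r_\delta-r)(d-v)\ge b(d-v,d-v)+\int_X\mu\,q\cdot\gamma d\ge b(d-v,d-v).
\]
Lemma \ref{sep} provides $p\in W$ with (\ref{P2})--(\ref{P4}) and
\[
j(v)+b(v,p)-\int_X\mu\,q\cdot\gamma p\ge0
\]
for all such $v$ and $\mu$. The choice $\mu=0$ gives (\ref{X1}), which contains (\ref{P1}). The choice $v=0$ gives $q\cdot\gamma p\le0$ on $X$. Since $\gamma p\in\mbox{span}\,C$ on $X$, this is (\ref{X2}).

2. The norm bound follows from (\ref{P4}). Let $Y\subset Z_+\cap O$ be measurable. Choose $h_i\in\cL$ with $h_i\to1_Y$ in $L^2(D)$, put $\delta_i=(0,h_i,0)$, and take $d_i\in\cS'(\delta_i)$. By (\ref{lin}), and since $q\cdot\gamma d_i\ge0$ on $Y$,
\[
\underline t\,\|d_i\|_V^2\le-\int_Dh_i\,q\cdot\gamma d_i\le\int_D(1_Y-h_i)\,q\cdot\gamma d_i\le\|\gamma\|\,\|1_Y-h_i\|_{L^2}\|d_i\|_V.
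\]
Thus $d_i\to0$. Applying (\ref{grad}) to $\pm\delta_i$ gives $R(\delta_i)=-\int_Dh_i\,q\cdot\gamma p$. Hence (\ref{B}) yields
\[
\int_Yq\cdot\gamma p=\lim_{i\to\infty}\int_Dh_i\,q\cdot\gamma p\le\lim_{i\to\infty}j(d_i)=0.
\]
As $Y$ was arbitrary, $q\cdot\gamma p\le0$ a.e. on $Z_+\cap O$, and we conclude as before.
\end{proof}

\begin{remark}
For $p\in\cP$ put $\lambda=-j-t(e;p,\cdot)\in V^*$. Then $\lambda(p)\ge Q(p,p)\ge0$ by (\ref{P4}), and $\lambda(u)=0$ by (\ref{P1}), since $u\in N$ and $P\gamma u=0$. Moreover $\gamma p=0$ on $\{|q|<1,\ f>0\}$. So membership in $\cP$ already implies complementarity relations of the type obtained by regularization in \cite{DlR11}. Families of multipliers indexed by subsets of the biactive set, as in part 1, are familiar from programs with complementarity constraints, see \cite{SchSch00,HarWac22}.
\end{remark}

We turn to the constant bounds of the model problems in \cite{Gwi20}. For them an active upper bound turns out to be harmless. The setting is as follows.

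\begin{itemize}
\item[(A)] $D$ is a domain in $\R^n$ or an $n$-dimensional manifold of class $C^{k-1,1}$, such as a relatively open boundary part, with its Lebesgue or surface measure. Here $k>n/2$ is an integer, $\hat F=H^k(D)$, and
\[
\Fad=\{\tilde f\in\hat F:f_{\min}\le\tilde f\le f_{\max}\}
\]
with constants $0\le f_{\min}<f_{\max}$. The scalar product satisfies $\langle1,h\rangle_{\hat F}=\int_Dh$. For $h$ supported in a chart it has the form
\[
\langle\psi,h\rangle_{\hat F}=\sum_{|\kappa|,|\nu|\le k}\int a_{\kappa\nu}\,\partial^\kappa\psi\,\partial^\nu h\,dx,
\]
where the $a_{\kappa\nu}$ are bounded and $(a_{\kappa\nu})_{|\kappa|=|\nu|=k}$ is uniformly positive definite.
\end{itemize}
The usual scalar product of $H^k(D)$ has these properties. Note that (A) concerns only the data of the problem and puts no restriction on $\Ead$. The next lemma is a relative of the fact that the absolutely continuous part of a measure $\Delta\psi$ vanishes a.e. on the level sets of $\psi$, see \cite{APR20}. We give a direct proof.

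\begin{lemma}\label{upper}
Assume (A). Let $g\in L^2(D)$ satisfy $\beta\langle\tilde f-f,f\rangle_{\hat F}+\int_Dg\,(\tilde f-f)\ge0$ for all $\tilde f\in\Fad$. Then $g\le-\beta f_{\max}$ a.e. on $\{f=f_{\max}\}$.
\end{lemma}

\begin{proof}
Put $\psi=f_{\max}-f$ and $G=f_{\max}+g/\beta$. The function $\psi$ is continuous and nonnegative. The hypothesis says that $\langle\psi,h\rangle_{\hat F}\le\int_DGh$ for all $h\in\R_+(\Fad-f)$. We work in a chart and absorb the positive density of $ds$ into $G$. If $\chi\ge0$ is smooth with compact support in $\{f>f_{\min}\}$, then $-\chi$ and $\pm\chi\psi$ are feasible directions. Hence
\begin{equation}\label{two}
\langle\psi,\chi\rangle_{\hat F}\ge\int G\chi\,dx,\qquad\langle\psi,\chi\psi\rangle_{\hat F}=\int G\chi\psi\,dx.
\end{equation}
Almost every $x_0\in\{\psi=0\}$ is a point of density one of this set and an $L^2$-Lebesgue point of $G$. We show that $G(x_0)\le0$ at such a point. Note that $f>f_{\min}$ near $x_0$.

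On the unit ball $U\subset\R^n$ put, for small $\varrho>0$,
\[
\psi_\varrho(x)=\varrho^{-2k}\psi(x_0+\varrho x),\qquad G_\varrho(x)=G(x_0+\varrho x),
\]
and let $\omega(\varrho)^2=\sum_{|\kappa|=k}\|\partial^\kappa\psi_\varrho\|_{L^2(U)}^2$. Fix $\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\chi=1$ on $\frac12U$. After scaling, (\ref{two}) becomes
\begin{equation}\label{scaled}
A_\varrho(\psi_\varrho,\chi)\ge\int_UG_\varrho\chi\,dx,\qquad A_\varrho(\psi_\varrho,\chi\psi_\varrho)=\int_UG_\varrho\chi\psi_\varrho\,dx.
\end{equation}
Here the bilinear form $A_\varrho$ has the uniformly bounded coefficients $\varrho^{2k-|\kappa|-|\nu|}a_{\kappa\nu}(x_0+\varrho x)$, and $G_\varrho\to G(x_0)$ in $L^2(U)$.

If $w\in H^1(U)$ vanishes outside a set of measure $\theta\le|U|/2$, then the H\"older and Sobolev--Poincar\'e inequalities give $\|w\|_{L^2(U)}\le c\,\theta^{a}\|\nabla w\|_{L^2(U)}$, with $a=a(n)>0$. All derivatives of $\psi$ up to order $k$ vanish a.e. on $\{\psi=0\}$. Since $x_0$ is a point of density one, it follows that
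\[
\|\psi_\varrho\|_{H^{k-1}(U)}\le\theta_\varrho\,\omega(\varrho)\quad\mbox{with }\theta_\varrho\to0\mbox{ as }\varrho\to0.
\]
The equation in (\ref{scaled}), Leibniz' rule and the positivity of the leading coefficients now imply
\begin{align*}
\omega(\varrho/2)^2&\le c\sum_{|\kappa|=k}\int_U\chi\,|\partial^\kappa\psi_\varrho|^2\,dx\\
&\le c\,\big(\|\psi_\varrho\|_{H^k(U)}+\|G_\varrho\|_{L^2(U)}\big)\|\psi_\varrho\|_{H^{k-1}(U)}\le c\,\theta_\varrho\,(\omega(\varrho)^2+1).
\end{align*}
Eventually $c\,\theta_\varrho\le1/2$, so $\omega(2^{-i})$ stays bounded as $i\to\infty$. By the same inequality it then tends to zero. Thus $\psi_{2^{-i}}\to0$ in $H^k(U)$, and the inequality in (\ref{scaled}) gives $G(x_0)\int_U\chi\,dx\le0$.
\end{proof}

\begin{theorem}\label{strong}
Assume (A), and let $(e,f)$ be a local minimizer of $(OP)$, or merely B-stationary. Then there is $p\in W$ that satisfies (\ref{P2})--(\ref{P4}) and
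\begin{align*}
&t(e;p,v)+\int_\Sigma\frac{f}{|\gamma u|}\,P\gamma p\cdot P\gamma v+\langle u-\grave v,v\rangle_V\ge0\quad\forall v\in K_0,\\
&q\cdot\gamma p=-|\gamma p|\quad\mbox{a.e. on }\{\gamma u=0,\ f>f_{\min}\}.
\end{align*}
In particular, $(e,f)$ is strongly stationary if $f_{\min}=0$, and more generally if $f>f_{\min}$ a.e. on the biactive set.
\end{theorem}

\begin{proof}
Take $p$ from Theorem \ref{main} with $X=\emptyset$. The set $O=\{f_{\min}<f<f_{\max}\}$ is open. It is free, because all functions of $H^k(D)$ with compact support in $O$ lie in $\cL$. So $-\gamma p\in C$ on $Z\cap O$. By (\ref{P3}), Lemma \ref{upper} applies to $g=q\cdot\gamma p$, and gives $q\cdot\gamma p<0$ on $\{f=f_{\max}\}$. As $p\in W$, we get $-\gamma p\in C$ on $Z\cap\{f=f_{\max}\}$ as well. The last assertion follows because $\gamma p=0$ on $Z_+\cap\{|q|<1\}$.
\end{proof}

For distributed control of the obstacle problem, Wachsmuth \cite{Wac14} found that strong stationarity depends on the signs of the control bounds. Here, too, the exception cannot be removed.

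\begin{example}\label{ex1}
Let $0<f_{\min}<f_{\max}$, $D=(0,1)$, $\hat F=H^1(D)$, $V=\R$ and $\gamma v\equiv v$. Take $t(e;u,v)=euv$, $\Ead=\{1\}$, $l(v)=f_{\min}v$ and $\grave v=1$. All admissible parameters give the state $u=0$, so $f\equiv f_{\min}$ solves $(OP)$. Then necessarily $q\equiv1$, and $K_0=K=\R_+$. The two conditions in (\ref{SS}) read $p\ge1$ and $p\le0$. Hence the solution is not strongly stationary.
\end{example}

Finally we study the converse, that is, whether the adjoint states retain all first order information.

\begin{theorem}\label{exact}
Let $(e,f)\in\Ead\times\Fad$ and suppose $Z_+=Z$.
\begin{enumerate}
\item The pair $(e,f)$ is B-stationary if and only if for all $\delta l\in V^*$ and $d\in\cS'(0,0,\delta l)$ there is $p\in\cP$ with $j(d)+\delta l(p)\ge0$.
\item Suppose that for some free set $O$ and some $\sigma>0$,
\begin{equation}\label{CQ}
|\gamma u|\ge\sigma\quad\mbox{or}\quad|q|<1\qquad\mbox{a.e. on }D\setminus O.
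\end{equation}
Then $\cP$ has at most one element. The pair $(e,f)$ is B-stationary if and only if $\cP=\{p\}$ and
\begin{equation}\label{load}
j(d)+\delta l(p)\ge0\quad\forall\delta l\in V^*,\ d\in\cS'(0,0,\delta l).
\end{equation}
In this case $p$ satisfies (\ref{SS}).
\item If $K_0$ is dense in $K$ for the norm of $W$, then strong stationarity implies B-stationarity.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $(e,f)$ be B-stationary and $d\in\cS'(0,0,\delta l)$. Consider the convex cone
\[
\cC=\{(sd+z,\ s\,\delta l+b(z,\cdot)):\ s\ge0,\ z\in N\}.
\]
Fix $s$, $z$ and $\delta\in\cD$. We have $sd\in\cS'(0,0,s\,\delta l)$, trivially if $s=0$ and by rescaling $\tau$ if $s>0$. Choose $d'\in\cS'(\delta)$ along a subsequence of the corresponding sequence. Put $w=d'-sd$ and $r=r_\delta-s\,\delta l$. Proposition \ref{compare} gives $b(w,w)\le r(w)$, and Proposition \ref{limits} gives $b(w,z)=r(z)$. Hence
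\[
b(w-z,w-z)\le r(w-z)-b(z,w-z),
\]
which is (\ref{firm}). Let $p$ be given by Lemma \ref{sep}. The choice $s=0$ shows (\ref{P1}), so $p\in\cP$. The choice $s=1$, $z=0$ shows $j(d)+\delta l(p)\ge0$.

Conversely, let $\delta\in\cD$ and $d\in\cS'(\delta)$, and put $\delta l=r_\delta$. Along a subsequence, the quotients for the direction $(0,0,\delta l)$ have a weak limit as well. It equals $d$ by Proposition \ref{compare}. So $j(d)+r_\delta(p)\ge0$ for some $p\in\cP$. Adding (\ref{grad}) gives (\ref{B}).

2. Let $z$ be the difference of two elements of $\cP$. By (\ref{P3}), $\int_Dh\,q\cdot\gamma z=0$ for all $h\in\cL$, so $q\cdot\gamma z=0$ on $O$. Since $z\in W$ and $|q|<1$ on $Z\setminus O$, it follows that $\gamma z=0$ on $Z$. Further $\gamma z=P\gamma z$ on $\Sigma\cap O$ and $|y|\ge\sigma$ on $\Sigma\setminus O$. Therefore
\[
\int_\Sigma\frac{f|\gamma z|^2}{|y|}\le Q(z,z)+\frac1\sigma\int_Df|\gamma z|^2<\infty.
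\]
Thus $z\in N$, and (\ref{P1}) gives $b(z,z)=0$. This proves uniqueness, and the equivalence follows from part 1. By (\ref{CQ}) the biactive set lies in $O$, so Theorem \ref{main} gives (\ref{SS}).

3. By density, the inequalities on $K_0$ in (\ref{lin}) and (\ref{SS}) extend to $K$. Let $\delta\in\cD$ and $d\in\cS'(\delta)$. Inserting $v=d$ in (\ref{SS}) and $v=-p$ in (\ref{lin}), and using (\ref{grad}), we obtain $j(d)\ge-b(p,d)\ge-r_\delta(p)\ge-R(\delta)$.
\end{proof}

\begin{remark}
If $Z_+=Z$ and $|\gamma u|$ is bounded away from zero on $\Sigma$, as in every discretized problem with finite $D$, then $K_0=K$ and part 3 applies. In general, (\ref{load}) is the form of Mignot's conditions that remains meaningful without a derivative. To see this, suppose that each $\cS'(0,0,\delta l)$ consists of the minimizer of $\frac12b_1(v,v)-\delta l(v)$ over a closed convex cone $K_1$ in a Hilbert space $(W_1,b_1)$ continuously imbedded in $V$. Then (\ref{load}) for $\pm\delta l$ gives $|\delta l(p)|\le c\|\delta l\|_{W_1^*}$. So $p\in W_1$, and (\ref{load}) extends to $W_1^*$ by density. Inserting the elements of the polar cone of $K_1$ and the forms $b_1(v,\cdot)$ with $v\in K_1$, we get $-p\in K_1$ and $b_1(p,v)+j(v)\ge0$ on $K_1$.
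\end{remark}

The last example shows that a directional derivative need not exist, even at a solution to which Theorem \ref{strong} and part 2 of Theorem \ref{exact} apply.

\begin{example}\label{ex2}
Let $D=(-1,1)$, $\hat F=H^1(D)$, $f_{\min}=0$, $f_{\max}=2$ and $\beta=1$. Take $V=\R^2$, $t(e;u,v)=e\,u\cdot v$, $\Ead=\{1\}$ and $\grave v=0$. The function $\vartheta(x)=x(1+\frac12\sin\ln|x|)$ is an odd increasing homeomorphism of $D$. Let $\varphi$ be its inverse and $\gamma v=v_1\varphi+v_2$. Define $f$ by $\langle f,h\rangle_{\hat F}=\int_D|\varphi|h$ for all $h\in\hat F$. By the maximum principle, $0<f\le1$ on $[-1,1]$. Let $u=(1,0)$ and $q=\mbox{\rm sign}\,x$, and define $l$ by (\ref{mult}).

Let $\tilde f\in\Fad$ have state $\tilde u$ and multiplier $\tilde q$. Testing both state equations with $u$ gives
\[
u\cdot(\tilde u-u)=\int_D(f|\varphi|-\tilde f\tilde q\varphi)\ge-\int_D(\tilde f-f)|\varphi|=-\langle f,\tilde f-f\rangle_{\hat F}.
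\]
Hence $I(1,\tilde f)-I(1,f)\ge\frac12\|\tilde f-f\|_{\hat F}^2$, and $(1,f)$ is the unique solution of $(OP)$. The set $D$ is free, and $\cP=\{-u\}$.

Now take $\delta f(x)=x$ and put $s_\tau=-d_{\tau,2}/u_{\tau,1}$, where $u_{\tau,1}=1+O(\tau)$. Then $\gamma u_\tau$ changes sign exactly at $\vartheta(\tau s_\tau)$. Equation (\ref{diff}) with $v=(0,1)$ reads
\[
1=s_\tau u_{\tau,1}+\frac2\tau\int_0^{\vartheta(\tau s_\tau)}f_\tau\,dx
=s_\tau\big[1+f(0)(2+\sin\ln|\tau s_\tau|)+o(1)\big].
\]
If $d_\tau$ converged as $\tau\downarrow0$, then $s_\tau$ would have a limit $s>0$, and $\sin\ln(\tau s)$ would converge. This is impossible. So $\cS$ is not directionally differentiable at the solution.
\end{example}

\section{Concluding remarks and open questions}\label{sec:5}

We have obtained optimality conditions for the non-smooth identification problem directly, without passing to the limit in a regularization. They apply in particular to the limits of regularized optimal parameters provided by \cite[Theorem 4.2]{Gwi20}. We have not shown that the regularized adjoint states converge to an element of $\cP$, and we do not know whether this holds in the abstract framework.

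The explicit system (\ref{SS}) was shown to be sufficient for B-stationarity only under a density condition, whereas the exact conditions of Theorem \ref{exact} involve the sets $\cS'(0,0,\delta l)$. In Example \ref{ex2} these sets depend on the fine distribution of the small values of $|\gamma u|$. A more explicit description of them will therefore have to use the particular operator $\gamma$.

Lemma \ref{upper} relies on the locality of the penalty. For Sobolev norms of fractional order, Theorem \ref{main} still gives the sign condition where neither bound is attained. The case of an active upper bound is not covered for such norms.

\end{document}
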